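# NECESSARY SECOND-ORDER OPTIMALITY CONDITIONS IN SEMILINEAR ELLIPTIC CONTROL AND THE GEOMETRY OF THE SET CARRYING THE STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control problems for semilinear elliptic equations with Lipschitz leading coefficients are considered in dimensions two and three, with a pointwise upper bound on the state in a compact set $K$. A local solution is called regular if, near the contact set, the control bounds are uniformly inactive and the control derivative of the cost integrand is bounded. We characterize the sets $K$ for which, whatever the data, the Hessian of the Lagrangian is nonnegative on the whole critical cone at every regular local solution. Subsets of hypersurfaces of class $C^{1,1/2}$ have this property, and the exponent $1/2$ cannot be lowered. A semialgebraic set has it if and only if its interior is empty. For problems with a Tikhonov term and no control bounds, these two geometric statements hold for all $L^2$-local solutions.

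**Key words.** optimal control, elliptic equations, pointwise state constraints, second-order necessary optimality conditions, capacity

**AMS subject classifications.** 49K20, 90C48, 31B15

## 1. Introduction.

In this paper, we determine on which sets a pointwise state constraint can be imposed so that the second-order conditions at regular solutions of an elliptic control problem keep their finite-dimensional form. The answer depends on both the size and the smoothness of the set.

Casas, de los Reyes, and Tröltzsch [6] considered the constraint $g(x,y(x))\le0$ on an arbitrary compact set $K$. They proved that positivity of the Hessian of the Lagrangian on the natural critical cone, together with a Legendre condition, implies quadratic growth. In [6, Remark 4.2] they expected nonnegativity on the same cone to be necessary under some regularity assumption. They pointed out that this is true for integral constraints [7] and for finite sets $K$ [4]. We ask for which infinite sets $K$ it is true.

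Sufficient conditions have since been developed in several directions; see [10], [8], and the recent paper [5]. Necessary conditions are more delicate. Infinitely many inequalities may contribute a curvature term, the envelope-like effect of Kawasaki [16]; see also Bonnans and Shapiro [3]. Necessary conditions for state-constrained elliptic problems were derived from an abstract theory by Kien, Nhu, and Rösch [17], and Christof and Wachsmuth [11] obtained abstract no-gap conditions involving a curvature functional. These results do not tell us for which $K$ the additional term can be omitted.

The usual tool for omitting it is polyhedricity, which goes back to Mignot [19] and Haraux [14]. It is normally proved by taking positive parts, which is impossible for states in $H^2$. The closest earlier work known to us is that of Rao and Sokołowski [20], who studied polyhedricity in $H^2_0$ by potential theory, for an obstacle acting on the whole domain. We are not aware of an earlier study of the dependence on $K$.

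We show that the expectation of [6] is correct for all regular solutions exactly when $K$ has a barrier property. Roughly speaking, every $H^2$ level surface that meets $K$ can be bent, keeping the intersection, so that $K$ stays on a prescribed side of it. Hypersurfaces of class $C^{1,1/2}$ have this property. For every $\theta<1/2$, some hypersurface of class $C^{1,\theta}$ does not. Neither does any set whose part in the domain has Hausdorff dimension above $n-1$.

The results are stated in Section 4, where the necessary condition is also proved. Counterexamples are constructed in Section 5, and Section 6 treats problems without control bounds. The proofs concerning only the space $H^2$ are postponed to Section 7. They combine Whitney's covering technique with Hedberg's spectral synthesis theorem.

## 2. Problem statement.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with Lipschitz boundary $\Gamma$, and let $K\subset\bar\Omega$ be compact. We fix a uniformly elliptic operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$. In contrast to [6], the $a_{ij}$ are required to be Lipschitz continuous. The state $y_u$ solves

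$$Ay+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,$$

and the control problem is

$$
(\mathrm P)\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u(x),u(x))\,dx,\\ \alpha(x)\le u(x)\le\beta(x)\quad\text{for a.e. }x\in\Omega,\\ g(x,y_u(x))\le0\quad\forall x\in K.\end{cases}
$$

By *data* we mean functions $\alpha<\beta$ in $L^\infty(\Omega)$ and functions $f,L,g$ satisfying the assumptions of [6], which are as follows.

**(A1)** $f$ is a Carathéodory function of class $C^2$ in $y$, with $f(\cdot,0)\in L^2(\Omega)$ and $f_y\ge0$. For $y$ in bounded sets and uniformly in $x$, $f_y$ and $f_{yy}$ are bounded and Lipschitz in $y$.

**(A2)** $L$ is a Carathéodory function of class $C^2$ in $(y,u)$, with $L(\cdot,0,0)\in L^1(\Omega)$. For $(y,u)$ in bounded sets, its first derivatives are dominated by a function of $L^2(\Omega)$, and its second derivatives are bounded and Lipschitz in $(y,u)$, uniformly in $x$.

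**(A3)** $g$, $g_y$, $g_{yy}$ are continuous on $K\times\mathbb R$, and $g(x,0)<0$ on $K\cap\Gamma$.

The mapping $u\mapsto y_u$ is of class $C^2$ from $L^2(\Omega)$ to $C(\bar\Omega)\cap H^1_0(\Omega)$; see [6, Theorem 2.4]. At a control $\bar u$ with state $\bar y$, its derivative in the direction $h$ is the solution $z_h\in H_0^1(\Omega)$ of

$$\bar Az_h:=Az_h+f_y(x,\bar y)z_h=h.$$

The operator $h\mapsto z_h$ is compact from $L^2(\Omega)$ to $C(\bar\Omega)$. By interior regularity [13], it is continuous from $L^2(\Omega)$ to $H^2_{\rm loc}(\Omega)$ and from $L^\infty(\Omega)$ to $C^1(\Omega)$.

We write $\|\cdot\|_p$ for $L^p$ norms, $H^k=H^k(\mathbb R^n)$, and $\langle v\rangle_B$ for the mean of $v$ over $B$. Functions of $H^2$ are continuous.

We finish this section with some facts on capacity; see [1, Chapters 2, 5, and 6]. Let

$$\operatorname{cap}E=\inf\{\|U\|_{H^1}^2: U\ge1\text{ a.e. near }E\}.$$

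Sets of capacity zero are called *polar*, and "q.e." means outside a polar set.

**(C1)** Sets of $\sigma$-finite $\mathcal H^{n-2}$ measure are polar. Polar sets have Hausdorff dimension at most $n-2$.

**(C2)** Quasi-every point is a Lebesgue point of a given $m\in H^1$, and we always use the corresponding representative. It is continuous on the complements of open sets of arbitrarily small capacity. A convergent sequence in $H^1$ has a subsequence that converges q.e. Hence, by Mazur's lemma, if $m_k\rightharpoonup m$ in $H^1$ and $m_k\to a$ pointwise q.e. on $E$, then $m=a$ q.e. on $E$.

**(C3)** Every nonpolar Borel set contains the compact support of a nonzero positive measure of $H^{-1}$. Every positive measure $\sigma\in H^{-1}$ vanishes on polar sets and satisfies $\int|m|\,d\sigma\le C\|m\|_{H^1}$.

**(C4)** (Hedberg's theorem [1, Theorem 9.1.3].) Let $S$ be closed and $v\in H^2$, with $v=0$ on $S$ and $\nabla v=0$ q.e. on $S$. Then $\eta_kv\to v$ in $H^2$ for suitable $\eta_k\in C_c^\infty(\mathbb R^n\setminus S)$ with $0\le\eta_k\le1$.

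For compact $Z$, let $Z^*$ be the set of points all of whose neighborhoods meet $Z$ in a nonpolar set. Then $Z^*$ is compact, $Z\setminus Z^*$ is polar, and $(Z^*)^*=Z^*$. A continuous function vanishes q.e. on $Z$ if and only if it vanishes on $Z^*$.

## 3. First-order optimality conditions.

Local solutions of (P) are understood in the sense of $L^\infty(\Omega)$. For a feasible control $\bar u$, the contact set $K_0=\{x\in K:g(x,\bar y(x))=0\}$ is a compact subset of $\Omega$, by (A3).

**Definition 3.1.** *A feasible control $\bar u$ is regular if $g_y(x,\bar y(x))>0$ on $K_0$ and there are an open set $\omega$, $K_0\subset\omega\subset\Omega$, and $\kappa>0$ such that*

$$\alpha+\kappa\le\bar u\le\beta-\kappa\ \text{ a.e. in }\omega,\qquad L_u(\cdot,\bar y,\bar u)\in L^\infty(\omega).$$

The last requirement is automatic if $L=L_0(x,y)+Nu^2/2$. We introduce

$$H(x,y,u,\varphi)=L(x,y,u)+\varphi\,[u-f(x,y)],\qquad \mathcal L(u,\mu)=J(u)+\int_Kg(x,y_u)\,d\mu .$$

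**Theorem 3.2.** *Let $\bar u$ be a regular local solution. Then there are a unique measure $\bar\mu\ge0$ supported in $K_0$ and a unique $\bar\varphi\in L^2(\Omega)$ such that*

$$\bar A^*\bar\varphi=L_y(x,\bar y,\bar u)+g_y(x,\bar y)\bar\mu\ \text{ in }\Omega,\qquad\bar\varphi=0\ \text{ on }\Gamma,\tag{3.1}$$

*in the sense of transposition and, for some $\varepsilon>0$ and a.e. $x$,*

$$\bar u(x)\ \text{ minimizes }\ H(x,\bar y(x),t,\bar\varphi(x))\ \text{ over }\ t\in[\alpha(x),\beta(x)],\ |t-\bar u(x)|\le\varepsilon.\tag{3.2}$$

*Moreover, $\bar\mu$ vanishes on polar sets.*

*Proof.* Take $\chi\in C_c^\infty(\omega)$ equal to one near $K_0$. For small $t>0$, the control $u_0=\bar u-t\bar A\chi$ satisfies the bounds, and $g(x,\bar y)+g_y(x,\bar y)z_{u_0-\bar u}<0$ on $K$. Under this linearized Slater condition, existence is [6, Theorem 3.1]. By (3.2), $\bar\varphi=-L_u(\cdot,\bar y,\bar u)$ in $\omega$, so (3.1) determines $\bar\mu$.

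The truncations of a solution with measure data belong to $H^1_0(\Omega)$, as is seen by smoothing the measure and testing with the truncation. Since $\bar\varphi$ is bounded in $\omega$, it belongs to $H^1(\omega)$. Thus $g_y\bar\mu\in H^{-1}$, and (C3) applies; compare [9]. □

We put $\bar H_u=L_u(\cdot,\bar y,\bar u)+\bar\varphi$, which vanishes in $\omega$. With all derivatives evaluated at $(x,\bar y,\bar u)$, the Hessian of $\mathcal L(\cdot,\bar\mu)$ at $\bar u$ is

$$\mathcal L''h^2=\int_\Omega\big[L_{uu}h^2+2L_{yu}hz_h+(L_{yy}-\bar\varphi f_{yy})z_h^2\big]dx+\int_Kg_{yy}z_h^2\,d\bar\mu .$$

This form is continuous on $L^2(\Omega)$. By [6, (4.15)–(4.18)],

$$J(\bar u+v)-J(\bar u)=\int_\Omega\bar H_uv\,dx-\int_Kg(x,y_{\bar u+v})\,d\bar\mu+\frac12\mathcal L''v^2+o(\|v\|_2^2)\tag{3.3}$$

as $\|v\|_\infty\to0$. If $L=L_0(x,y)+Nu^2/2$, this holds as $\|v\|_2\to0$; see [6, Remark 2.8].

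## 4. Second-order optimality conditions.

For regular $\bar u$, the critical cone $C_{\bar u}$ of [6] consists of all $h\in L^2(\Omega)$ such that

$$h\ge0\text{ where }\bar u=\alpha,\qquad h\le0\text{ where }\bar u=\beta,\qquad \bar H_uh=0,\tag{4.1}$$

$$z_h\le0\text{ on }K_0,\qquad z_h=0\text{ on }\operatorname{supp}\bar\mu.\tag{4.2}$$

For $\delta\ge0$ we consider the growth condition

$$J(\bar u)+\frac\delta2\|u-\bar u\|_2^2\le J(u)\quad\text{for all feasible }u\text{ close to }\bar u\text{ in }L^\infty(\Omega).\tag{4.3}$$

For $\delta=0$, this is local optimality.

Given $z\in H^2$, we write $Z=\{x\in K:z(x)=0\}$ and define the closed convex cone of *barriers*

$$W(z)=\{w\in H^2: w\le0\text{ on }K,\ \ w=0\text{ q.e. on }Z\}.$$

**Definition 4.1.** *The set $K$ has the barrier property* (B) *if, for every $z\in H^2$, there is a sequence $(w_j)\subset W(z)$ such that*

$$\sup_j\nabla w_j(x)\cdot\nabla z(x)>0\quad\text{for q.e. }x\in Z\cap\Omega\text{ with }\nabla z(x)\ne0.\tag{4.4}$$

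*We say that* (B) *fails on both sides if, for some $z$ and every sequence $(w_j)\subset W(z)$, there is a nonpolar subset of $Z\cap\Omega$ on which $\nabla z\neq0$ and $\nabla w_j\cdot\nabla z=0$ for all $j$.*

Neither the operator $A$ nor the data enter this definition. Our main results are the next two theorems.

**Theorem 4.2.** (i) *Let $K$ have property* (B). *Then, for all data, every regular control $\bar u$ satisfying* (4.3) *with some $\delta\ge0$ fulfills*

$$\mathcal L''h^2\ge\delta\|h\|_2^2\quad\forall h\in C_{\bar u}.\tag{4.5}$$

(ii) *Let $K$ not have property* (B). *Then there are data with*

$$L(x,y,u)=\tfrac12(y-y_d(x))^2+\tfrac12u^2,\qquad g(x,y)=y-\psi(x),\tag{4.6}$$

*and a regular control $\bar u$ that satisfies* (4.3) *with $\delta>0$, even in an $L^2$ neighborhood, while $\mathcal L''h^2<0$ for some $h\in C_{\bar u}$. If* (B) *fails on both sides, the example can be chosen so that it remains valid when the control bounds are deleted.*

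**Theorem 4.3.** (a) *Suppose that quasi-every point of $K\cap\Omega$ has a neighborhood in which $K$ is contained in a hypersurface of class $C^{1,1/2}$. Then* (B) *holds, with barriers that vanish everywhere on $Z$.*

(b) *For every $\theta\in(0,1/2)$, there is a compact piece $K\subset\Omega$ of a hypersurface of class $C^{1,\theta}$ for which* (B) *fails on both sides.*

(c) *If $K\cap\Omega$ has Hausdorff dimension greater than $n-1$, then* (B) *fails on both sides.*

(d) *A semialgebraic set $K$ has property* (B) *if and only if its interior is empty. In that case it satisfies the hypothesis of* (a).

**Corollary 4.4.** *Let $K$ have property* (B), *and let $\bar u$ be a regular control satisfying* (3.1)–(3.2) *with a measure $\bar\mu\ge0$ supported in $K_0$. Assume that, for some $\tau>0$, $L_{uu}(x,\bar y,\bar u)\ge\tau$ a.e. on $\{|\bar H_u|\le\tau\}$. Then* (4.3) *holds with some $\delta>0$ if and only if $\mathcal L''h^2>0$ for all $h\in C_{\bar u}\setminus\{0\}$.*

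The "if" part is [6, Theorem 4.1], and the converse is Theorem 4.2(i).

**Remark 4.5.** *No strict complementarity, no structure of the contact set, and no smoothness of $g$ in $x$ are assumed. On the other hand, regularity cannot be replaced by the Slater condition; see Corollary 5.2. Multipliers of regular solutions have no atoms, so Theorem 4.2 does not contain the result of [4]. Arbitrary measures are admitted in Section 6.*

Theorem 4.3 and the following approximation result are proved in Section 7.

**Proposition 4.6.** *Let $z\in H^2$ have compact support in $\Omega$, and let $S=Z^*$ or $S=Z$. Suppose that* (4.4) *holds with barriers vanishing on $S$. Then $z$ belongs to the closure in $H^2$ of the convex cone*

$$\mathcal R=\{w\in H^2: w=0\text{ on }S,\ \ w\le0\text{ on a neighborhood in }K\text{ of }K\cap\{z\le0\}\}.$$

The controls associated with these approximations may be unbounded. We therefore need a truncation that does not raise the state.

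**Lemma 4.7.** *Let $h\in L^2(\Omega)$ be bounded outside a compact subset of $\omega$. For large $\lambda$, there is a function $h_\lambda$, equal to $h$ outside $\omega$, such that*

$$z_{h_\lambda}\le z_h,\qquad\|h_\lambda\|_\infty\le C\lambda,\qquad\varepsilon_\lambda:=\|h_\lambda-h\|_2^2+\lambda\|h_\lambda-h\|_1\to0\quad(\lambda\to\infty).$$

*Proof.* Let $r=h1_{\{|h|>\lambda\}}$. The Calderón–Zygmund decomposition of $r^2$ gives disjoint cubes $Q$ with $\lambda^2<\langle r^2\rangle_Q\le2^n\lambda^2$. Outside their union $O$ we have $|r|\le\lambda$, and hence $r=0$. Moreover, $\lambda^2|O|\le\|r\|_2^2\to0$. For large $\lambda$, the cubes are therefore small and lie in a fixed compact subset of $\omega$.

Let $p\in H^1_0(\Omega)$ solve $\bar A^*p=\phi$, where $0\le\phi\in L^2(\Omega)$. Since $n\le3$, the weak Harnack inequality [13, Theorem 8.18] holds with exponent $2$. It yields $\langle p^2\rangle_Q^{1/2}\le C\langle p\rangle_Q$, and thus

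$$\int_\Omega|r|\,p\,dx\le C_0\lambda\int_Op\,dx,$$

with $C_0$ independent of $\phi$ and $\lambda$. For $h_\lambda=h-r-C_0\lambda1_O$, this gives $\int\phi\,(z_{h_\lambda}-z_h)\,dx\le0$ for all such $\phi$. Finally, $\varepsilon_\lambda\le C\|r\|_2^2$. □

*Proof of Theorem 4.2(i).* Fix $\chi,\tilde\chi\in C_c^\infty(\omega)$ with $\chi=1$ near $K_0$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$.

*Step 1: Reduction to special directions.* Let $h\in C_{\bar u}$ and $z=\tilde\chi z_h$. By (4.2) and Theorem 3.2, $z\le0$ on $K_0$ and $\operatorname{supp}\bar\mu\subset Z^*$. Proposition 4.6 with $S=Z^*$ gives $w_k\in\mathcal R$ with $w_k\to z$.

Let $v_k$ be the truncation of $h$ to $[-k,k]$, replaced by zero where $0<\bar u-\alpha<1/k$ or $0<\beta-\bar u<1/k$. Then

$$h_k=v_k+\bar A\big(\chi(w_k-z_{v_k})\big)\to h\quad\text{in }L^2(\Omega),$$

and $z_{h_k}=w_k$ near $K_0$. It thus suffices to prove (4.5) for directions $h$ with the following properties:

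- $\bar H_uh=0$;
- outside $\operatorname{supp}\chi$, $h$ is bounded and $\alpha\le\bar u+th\le\beta$ for small $t>0$;
- $z_h=0$ on $\operatorname{supp}\bar\mu$, and $z_h\le0$ on $K\cap V$ for some open $V\supset K_0$.

After shrinking $V$, we have $\chi=1$ on $V$, and $g_y(x,y)\ge c>0$ for $x\in K\cap V$ and $y$ close to $\bar y(x)$.

*Step 2: Construction of feasible controls.* Take $h_\lambda$ from Lemma 4.7 and set $t=(\sqrt{\varepsilon_\lambda}+1/\lambda)/\lambda$. As $\lambda\to\infty$,

$$\|th_\lambda\|_\infty\to0,\qquad\|h_\lambda-h\|_1=o(t).\tag{4.7}$$

Let $\tilde y$ be the state of $\bar u+th_\lambda$, and let $e=\tilde y-\bar y-tz_{h_\lambda}$. Since $\|\tilde y-\bar y\|_\infty\le Ct$, Taylor's formula for $f$ gives $\|\bar Ae\|_\infty\le Ct^2$. Hence $|e|+|\nabla e|\le Ct^2$ on $\operatorname{supp}\chi$. Consequently, $y_\lambda=\tilde y-\chi e$ is the state of

$$u_\lambda=\bar u+th_\lambda+s_\lambda,\qquad s_\lambda=-A(\chi e)+f(x,y_\lambda)-f(x,\tilde y).$$

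The function $s_\lambda$ vanishes outside $\operatorname{supp}\chi$, and $\|s_\lambda\|_\infty\le Ct^2$.

For large $\lambda$, $u_\lambda$ satisfies the control bounds: in $\omega$ by regularity, and elsewhere by Step 1. On $K\cap V$ we have

$$y_\lambda=\bar y+tz_{h_\lambda}\le\bar y+tz_h\le\bar y,$$

so $g(x,y_\lambda)\le0$ there. On the compact set $K\setminus V$, the constraint holds by uniform convergence. Thus $u_\lambda$ is feasible.

*Step 3: Passage to the limit.* The function $h_\lambda-h$ vanishes outside $\omega$, while $\bar H_u=0$ in $\omega$. Therefore the derivative of the Lagrangian in this direction is zero. Using $z_h=0$ on $\operatorname{supp}\bar\mu$, we get

$$0\le-\int_Kg(x,y_\lambda)\,d\bar\mu\le Ct\int_Kg_y(x,\bar y)(z_h-z_{h_\lambda})\,d\bar\mu=Ct\,J'(\bar u)(h_\lambda-h).$$

The density of $J'(\bar u)$ is $L_u+(\bar A^*)^{-1}L_y$, which is bounded in $\omega$. By (4.7), the right-hand side is $o(t^2)$. Moreover, $\bar H_u(u_\lambda-\bar u)=0$ and $(u_\lambda-\bar u)/t\to h$ in $L^2(\Omega)$. Now (3.3) and (4.3), divided by $t^2/2$, give (4.5). □

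## 5. Counterexamples.

In this section, $\bar A=A+1$ and $z_h=\bar A^{-1}h$. The nonlinearity will be chosen accordingly.

**Proposition 5.1.** *Let $\bar\mu\neq0$ be a finite positive measure with compact support $S\subset K\cap\Omega$, and let $\bar\varphi=(\bar A^*)^{-1}\bar\mu$. Let $\bar u\in L^\infty(\Omega)$ satisfy $\bar d:=\bar u+\bar\varphi\ge0$, and put*

$$\pi(h)=\int_\Omega\bar d\,|h|\,dx+\int_K|z_h|\,d\bar\mu,\qquad X=\{h\in L^2(\Omega):\pi(h)=0\}.$$

*Suppose that $\ell\in L^2(\Omega)^*$ does not vanish identically on $X$ and that*

$$\ell(h)\le0\quad\text{if }h\in X\text{ and }z_h\le0\text{ on a neighborhood of }S\text{ in }K.\tag{5.1}$$

*Then there are data of the form* (4.6) *for which $\bar u$ has contact set $S$, multiplier $\bar\mu$, and quadratic growth in an $L^2$ neighborhood, while $\mathcal L''h_0^2<0$ for some $h_0\in C_{\bar u}$.*

*The control bounds equal $\bar u\pm1$ outside $\{\bar d>0\}\cup D$, where $D\subset\Omega\setminus S$ is compact. The bounds outside $\{\bar d>0\}\cup D$ are not needed for the growth. If $-\ell$ also satisfies* (5.1), *one can take $D=\emptyset$.*

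*Proof. Step 1: The quadratic form.* We equip the closed subspace $X$ with the Hilbert norm $\|h\|_*^2=\|h\|_2^2+\|z_h\|_2^2$. Let $h_1\ne0$ represent $\ell$ on $X$, and choose $x_0\in\Omega\setminus S$ with $z_{h_1}(x_0)\ne0$. The element $k\in X$ representing $h\mapsto z_h(x_0)$ satisfies $\ell(k)=z_{h_1}(x_0)\neq0$. We define $h_0=\pm k/\|k\|_*$ so that $\ell(h_0)>0$.

Since $\int h_0z_{h_0}\,dx>0$ and $z_{h_0}=0$ on $S$, there is a compact set $D\subset\Omega\setminus S$ of positive measure on which $h_0$ has a constant sign $s\in\{-1,1\}$. Notice that $\bar d=0$ a.e. on $D$. The closed convex cone

$$\mathcal C=\{h\in X:\ell(h)\le0,\ \ sh\ge0\text{ a.e. on }D\}$$

contains neither $h_0$ nor $-h_0$. Hence the supremum of $(h,h_0)_*^2=z_h(x_0)^2/\|k\|_*^2$ over all $h\in\mathcal C$ with $\|h\|_*\le1$ is less than one. For $c$ slightly larger than $\|k\|_*^{-2}$, the form $\|h\|_*^2-c\,z_h(x_0)^2$ is therefore coercive on $\mathcal C$ and negative at $h_0$. By equicontinuity, the same is true of

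$$Q(h)=\|h\|_*^2-\int_\Omega q\,z_h^2\,dx,\qquad q=c\,1_B/|B|,$$

if $B\Subset\Omega\setminus S$ is a small ball around $x_0$.

*Step 2: The data.* By positivity of the Green function, $\bar\varphi$ has a positive lower bound on $B$. Thus $b=q/\bar\varphi$ is bounded. We put $\bar y=y_d=z_{\bar u}$ and

$$f(x,y)=y+\int_0^{y-\bar y(x)}\sin(b(x)t)\,dt.$$

Then (A1) holds, $\bar y$ is the state of $\bar u$, $f_y(x,\bar y)=1$, and $f_{yy}(x,\bar y)=b$.

We set $\alpha=\bar u$ on $\{\bar d>0\}$. On $D$ we set $\alpha=\bar u$ if $s=1$, and $\beta=\bar u$ if $s=-1$. In all remaining cases, $\alpha=\bar u-1$ and $\beta=\bar u+1$.

Let $K_j=\{x\in K:\operatorname{dist}(x,S)\le1/j\}$ for $j\ge1$. By (5.1), weak compactness, and the weak lower semicontinuity of $\pi$, there are numbers $\delta_j\downarrow0$ such that

$$\|h\|_2\le1,\quad\pi(h)\le\delta_j,\quad z_h\le\delta_j\text{ on }K_j\quad\Longrightarrow\quad\ell(h)\le1/j.\tag{5.2}$$

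Choose a continuous function $\psi_0\ge0$ with zero set $S$ and with $\psi_0\le\delta_j\delta_{j+1}^2/2$ on $K_j$ for all $j$. Put $\psi=\bar y+\psi_0$. Then $K_0=S$, and (3.1)–(3.2) hold with $\bar H_u=\bar d$. Moreover, $\mathcal L''h^2=Q(h)$ and $h_0\in C_{\bar u}$.

*Step 3: Quadratic growth.* We follow the contradiction argument of [6]. Suppose that there are feasible $u_k$ with $t_k=\|u_k-\bar u\|_2\to0$ and $J(u_k)<J(\bar u)+t_k^2/k$. We may assume $h_k=(u_k-\bar u)/t_k\rightharpoonup h$. By (3.3),

$$t_k\int_\Omega\bar d\,|h_k|\,dx+\int_K|y_{u_k}-\bar y|\,d\bar\mu+\frac{t_k^2}2Q(h_k)\le o(t_k^2).$$

Since $y_{u_k}-\bar y=t_kz_{h_k}+O(t_k^2)$ uniformly, we obtain $\pi(h_k)\le Ct_k$ and $\limsup Q(h_k)\le0$.

Define $j=j(k)\to\infty$ by $\delta_{j+1}^2<t_k\le\delta_j^2$. For large $k$ we have $\pi(h_k)\le\delta_j$ and

$$z_{h_k}\le\psi_0/t_k+Ct_k\le\delta_j\quad\text{on }K_j.$$

By (5.2) and the control bound on $D$, it follows that $h\in\mathcal C$. As $Q(h)\le\liminf Q(h_k)\le0$, we get $h=0$. But then $Q(h_k)\to1$, a contradiction.

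If $-\ell$ also satisfies (5.1), the same proof works with $D=\emptyset$, $\mathcal C=X\cap\ker\ell$, and $|\ell(h)|$ in (5.2). □

*Proof of Theorem 4.2(ii).* Let $z$ violate (B), and let $(w_j)$ be dense in $W(z)$. The set of points of $Z\cap\Omega$ where $\nabla z\ne0$ and $\nabla w_j\cdot\nabla z\le0$ for all $j$ is not polar. Choose a measure $\sigma$ on it according to (C3), and let $\nu=\nabla z/|\nabla z|$. By density,

$$\int\nabla w\cdot\nu\,d\sigma\le0\quad\forall w\in W(z).\tag{5.3}$$

Take $0\le\chi\in C_c^\infty(\Omega)$ equal to one near $\operatorname{supp}\sigma$, and define

$$S=(Z\cap\operatorname{supp}\chi)^*\supset\operatorname{supp}\sigma,\qquad\ell(h)=\int\nabla(\chi z_h)\cdot\nu\,d\sigma.$$

For a nonpolar compact set $F\subset S$, consider the obstacle problem for $\bar A^*$ on $\{\varphi\in H_0^1(\Omega):\varphi\ge1\text{ q.e. on }F\}$. Its solution satisfies $0\le\varphi_F\le1$, and $\bar A^*\varphi_F$ is a nonzero positive measure supported in $F$; see [21]. Let $F$ run through the intersections of $S$ with the closed balls of positive rational radii centered in a countable dense subset of $S$. Summing these measures with small positive weights, we obtain $\bar\mu$ with support $S$ and bounded potential $\bar\varphi$.

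We take $\bar u=-\bar\varphi$, so that $\bar d=0$ and $X=\{h:z_h=0\text{ on }S\}$. For $h=\bar A(\chi z)\in X$ we have $\ell(h)=\int|\nabla z|\,d\sigma>0$. If $h$ is as in (5.1), then $\eta\chi z_h\in W(z)$ for a suitable cutoff function $\eta\ge0$ equal to one near $S$. Hence (5.3) gives $\ell(h)\le0$.

Thus Proposition 5.1 applies, and $\bar u$ is regular with $\omega=\Omega\setminus D$. If (B) fails on both sides, we can achieve equality in (5.3), and then $D=\emptyset$. □

**Corollary 5.2.** *Let $K$ have an accumulation point $x^*\in\Omega$. Then there are data of the form* (4.6) *and a local solution with quadratic growth, satisfying the linearized Slater condition and having a unique multiplier, such that $\mathcal L''$ takes a negative value on $C_{\bar u}$.*

*Proof.* Let $e$ be a limit of directions $(x_k-x^*)/|x_k-x^*|$ with $K\ni x_k\to x^*$. Solve $\bar Av=0$ in $B(x^*,2R)$ with the boundary values $1$ and $e\cdot(x-x^*)/R$. After rescaling, the two solutions converge locally in $C^1$ to the corresponding affine functions as $R\to0$. For small $R$, some linear combination $v$ therefore satisfies $v(x^*)=0$ and $e\cdot\nabla v(x^*)>0$.

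Let $B^*=B(x^*,R)$ and take

$$\bar\mu=\delta_{x^*},\qquad\bar u=-\bar\varphi\,1_{\Omega\setminus B^*},\qquad\ell(h)=e\cdot\nabla z_{h1_{\Omega\setminus B^*}}(x^*).$$

Then $X=\{h:h=0\text{ in }B^*,\ z_h(x^*)=0\}$, and (5.1) follows from the choice of $e$. Cutting off $v$ outside $B^*$ shows that $\ell\ne0$ on $X$, so Proposition 5.1 applies. The Slater condition holds with $u_0=\alpha$. Every multiplier is a multiple of $\delta_{x^*}$, and the factor is determined by $\bar H_u=0$ on the set where the bounds are inactive. □

## 6. Pure state constraints.

Let $L=L_0(x,y)+Nu^2/2$ with $N>0$. We denote by $(\mathrm P_0)$ the problem without control bounds, posed in $L^2(\Omega)$. Local optimality and (4.3) now refer to $L^2$ neighborhoods.

Let $\bar u$ be a local solution with $g_y(x,\bar y)>0$ on $K_0$. The linearized Slater condition holds as in Theorem 3.2. By the standard multiplier rule [3], there is a unique $\bar\mu\ge0$ supported in $K_0$ satisfying (3.1) and $N\bar u+\bar\varphi=0$. This measure may have atoms, and $\bar u$ may be unbounded. The cone $C_{\bar u}$ is given by (4.2).

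**Theorem 6.1.** *Let $K$ satisfy the hypothesis of Theorem* 4.3(a). *Then every local solution of $(\mathrm P_0)$ with $g_y(x,\bar y)>0$ on $K_0$ satisfies $\mathcal L''h^2\ge0$ on $C_{\bar u}$. It has quadratic growth if and only if $\mathcal L''h^2>0$ on $C_{\bar u}\setminus\{0\}$. For the sets of Theorem* 4.3(b) *and* (c), *both statements are false for suitable data.*

*Proof.* We derive (4.5) from (4.3) as in Section 4, with two changes. In Step 1 we apply Proposition 4.6 with $S=Z$, which is permitted by Theorem 4.3(a). Then only $\operatorname{supp}\bar\mu\subset Z$ is needed. In Step 2 we use $h$ itself instead of $h_\lambda$ and let $t\downarrow0$. The resulting states equal $\bar y$ on $\operatorname{supp}\bar\mu$, so the integral estimated in Step 3 vanishes.

Sufficiency is shown as in [6, Theorem 4.3]. If quadratic growth fails, take $h_k\rightharpoonup h$ as in Step 3 of Proposition 5.1. Feasibility and (3.3) give $h\in C_{\bar u}$ and $\limsup\mathcal L''h_k^2\le0$. Hence $h=0$ and $\mathcal L''h_k^2\to N$, a contradiction.

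The last assertion follows from Theorem 4.2(ii). □

## 7. The barrier property.

### 7.1. Auxiliary results.

Fix $s=7/4$, so that $n/2<s<2$. For $v\in H^2$, a ball $B$ of radius $r$, $p=\langle\nabla v\rangle_B$, and $x,y\in\bar B$, the Sobolev–Poincaré inequalities give

$$\frac{|v(x)-v(y)-p\cdot(x-y)|}{r}+\langle|\nabla v-p|^2\rangle_B^{1/2}\le Cr\,\langle|D^2v|^s\rangle_B^{1/s}.\tag{7.1}$$

Moreover, for q.e. $x$,

$$\langle|\nabla v-\nabla v(x)|\rangle_{B(x,r)}+r^{2-n}\int_{B(x,r)}|D^2v|^2\to0\quad(r\to0).\tag{7.2}$$

For the first term this is (C2). The second term tends to zero outside an $\mathcal H^{n-2}$-null set [12, Section 2.4.3]. By (7.1) and (7.2), $v$ is classically differentiable q.e.

**Lemma 7.1.** *The set of points at which two functions $v_1,v_2$ vanish, are differentiable, and have linearly independent gradients is polar.*

*Proof.* Let $v=(v_1,v_2)$. For each such point $x$, there are $k\in\mathbb N$ and a rational $2\times n$ matrix $M$ with smallest singular value $c>0$ such that

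$$|v(y)-M(y-x)|\le\tfrac c2|y-x|\quad\text{for }|y-x|<1/k.$$

The set is thus a countable union of bounded pieces, on each of which $|M(y-x)|\le\frac c2|y-x|$ with a fixed $M$. On such a piece, the orthogonal projection onto $\ker M$ has a Lipschitz inverse. Since $\dim\ker M=n-2$, (C1) applies. □

Let $S\neq\emptyset$ be compact, $0<\varepsilon<1$, and $\rho=\operatorname{dist}(\cdot,S)+\varepsilon$. By [15, Theorem 1.4.10], $\mathbb R^n$ is covered with bounded overlap by balls $B_i=B(x_i,r_i)$, $r_i=\rho(x_i)/10$. There is a partition of unity $0\le\phi_i\in C_c^\infty(B_i)$ with $|D^k\phi_i|\le Cr_i^{-k}$ for $k\le2$. Here and below, all constants are independent of $\varepsilon$.

We write $j\sim i$ if $B_i\cap B_j\ne\emptyset$. In this case $r_j\le\frac{11}9r_i$, and each $i$ has a bounded number of such neighbors. Let $\xi_i\in S$ be a point nearest to $x_i$. The ball $\hat B_i=B(x_i,20r_i)$ contains $B_j$ and $\xi_j$ for all $j\sim i$. For $v\in H^2$ we put

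$$p_i=\langle\nabla v\rangle_{B_i},\qquad e_i=r_i\langle|D^2v|^s\rangle_{\hat B_i}^{1/s}.$$

If $v=0$ on $S$, then (7.1) gives, for $x\in\hat B_i$ and $j\sim i$,

$$|v(x)-p_i\cdot(x-\xi_i)|\le Cr_ie_i,\qquad\langle|\nabla v-p_i|^2\rangle_{\hat B_i}\le Ce_i^2,\qquad|p_i-p_j|\le Ce_i.\tag{7.3}$$

At every point of $B_i$, $(e_i/r_i)^s$ is bounded by a multiple of the maximal function of $|D^2v|^s$. The maximal theorem in $L^{2/s}$ therefore yields

$$\sum_ir_i^{n-2}e_i^2\le C\|D^2v\|_2^2.\tag{7.4}$$

Finally, balls meeting $S$ have radius at most $\varepsilon/9$. By (7.2), for q.e. $x\in S$,

$$\max_{i:\,x\in B_i}\big(|p_i-\nabla v(x)|+e_i\big)\to0\quad(\varepsilon\to0).\tag{7.5}$$

Although functions of $H^2$ cannot be truncated, their gradients on a zero set can.

**Lemma 7.2.** *Let $v\in H^2$ vanish on $S$, and let $0\le m\in H^1$. Then there is $w\in H^2$ of the form $w=bv$, $0\le b\le1$, such that $\|w\|_{H^2}\le C(\|v\|_{H^2}+\|m\|_{H^1})$ with $C=C(n)$, and*

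$$\nabla w=\min\{m,|\nabla v|\}\frac{\nabla v}{|\nabla v|}\quad\text{q.e. on }S.$$

*The right-hand side is read as zero where $\nabla v=0$.*

*Proof.* Let $m_i=\langle m\rangle_{B_i}$ and $e_i'=r_i\langle|\nabla m|\rangle_{\hat B_i}$. As above, $|m_i-m_j|\le Ce_i'$ for $j\sim i$, and $\sum r_i^{n-2}(e_i')^2\le C\|\nabla m\|_2^2$.

Choose $b_i\in[0,1]$ with $b_i|p_i|=\min\{m_i,|p_i|\}$, and let $o_i=\max_{j\sim i}|b_i-b_j|\le1$. From

$$|p_i|\,|b_i-b_j|\le|m_i-m_j|+2|p_i-p_j|$$

we get $o_i(|p_i|+e_i)\le C(e_i+e_i')$.

Put $b_\varepsilon=\sum b_i\phi_i$ and $w_\varepsilon=b_\varepsilon v$. On $B_i$ we have $|D^kb_\varepsilon|\le Co_ir_i^{-k}$ for $k=1,2$. Together with (7.3), this gives

$$\int_{B_i}|D^2w_\varepsilon-b_\varepsilon D^2v|^2\le Cr_i^{n-2}o_i^2(|p_i|+e_i)^2\le Cr_i^{n-2}(e_i+e_i')^2.$$

Summing over $i$ and using $|w_\varepsilon|\le|v|$, we obtain the norm estimate for $w_\varepsilon$.

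A subsequence converges weakly in $H^2$ and locally uniformly to a function $w$ lying between $0$ and $v$. Quasi-everywhere on $S$ we have $\nabla w_\varepsilon=b_\varepsilon\nabla v$. By (7.5) and the Lebesgue point property of $m$, this converges q.e. on $S$ to the asserted expression. We conclude by (C2). □

### 7.2. Proof of Proposition 4.6.

Let $W_S$ be the closed convex cone of barriers vanishing on $S$. Put $\nu=\nabla z/|\nabla z|$, with $\nu=0$ where $\nabla z=0$.

*Step 1: If $w=bz\in H^2$ with $b\ge0$, $\zeta\in W_S$, and $\nabla w=\nabla\zeta$ q.e. on $S$, then $w\in\overline{\mathcal R}$.* Apply (C4) to $w-\zeta$. Take $0\le\phi\in C_c^\infty(\mathbb R^n)$ vanishing on $S$ and positive on $K\setminus S$. The functions

$$(1-\eta_k)\zeta+\eta_kw-\phi/k$$

converge to $w$. They vanish on $S$, are nonpositive on $K$ near $S$, and are negative at all other points of $K\cap\{z\le0\}$. Hence they belong to $\mathcal R$.

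If $S=\emptyset$, the choice $w=z$, $\zeta=0$ finishes the proof. From now on, $S\ne\emptyset$.

*Step 2: A single barrier suffices.* The function

$$m_j=\tfrac12\big(|\nabla z+\nabla w_j|-|\nabla z-\nabla w_j|\big)^+\in H^1$$

satisfies $m_j\le|\nabla w_j|$ and is positive exactly where $\nabla w_j\cdot\nabla z>0$. At quasi-every such point of $S$, Lemma 7.1 shows that $\nabla w_j$ has the direction $\nu$. Lemma 7.2, applied to $w_j$ and $m_j$, therefore gives $\zeta_j\in W_S$ with $\nabla\zeta_j=m_j\nu$ q.e. on $S$.

Let $\zeta=\sum c_j\zeta_j$, where $c_j>0$ and $\sum c_j\|\zeta_j\|_{H^2}<\infty$. Then $\zeta\in W_S$ and $\nabla\zeta=|\nabla\zeta|\nu$ q.e. on $S$. By (4.4), $\nabla\zeta\ne0$ q.e. on $S\cap\{\nabla z\ne0\}$.

*Step 3: Matching the gradients.* Let $m=|\nabla z|$ and $0<t<1$. Choose an open set $O$ with $\operatorname{cap}O<t^4$ that contains the exceptional sets of Step 2 and outside which $m$ and $|\nabla\zeta|$ are continuous. By compactness, there is a number $k>0$ such that

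$$m\le k|\nabla\zeta|\quad\text{on }\{x\in S\setminus O:m(x)\ge t\}.$$

Take $U\ge0$ with $U\ge1$ on $O$ and $\|U\|_{H^1}<t^2$, and set

$$m_t=\big(\min\{m,1/t\}-t-U/t\big)^+.$$

Then $m_t\to m$ in $H^1$ as $t\to0$, and $m_t\le\min\{m,k|\nabla\zeta|\}$ q.e. on $S$.

We apply Lemma 7.2 to the pairs $(z,m_t)$ and $(k\zeta,m_t)$. This gives $w_t=b_tz$ and $\zeta_t\in W_S$, both with gradient $m_t\nu$ q.e. on $S$. By Step 1, $w_t\in\overline{\mathcal R}$.

The $w_t$ are bounded in $H^2$. Along a sequence $t\to0$ for which $m_t\to m$ q.e., they converge weakly to some $w=bz\in\overline{\mathcal R}$ with $0\le b\le1$. By (C2), $\nabla w=\nabla z$ q.e. on $S$. Step 1 with $\zeta=0$ now shows that $z-w=(1-b)z\in\overline{\mathcal R}$. Adding the two functions, we get $z\in\overline{\mathcal R}$. □

### 7.3. Proof of Theorem 4.3.

*Proof of* (a). Let $z\in H^2$. Let $U$ be a ball centered at a point of $Z$ such that $K\cap\bar U\subset\Sigma$, where, after a rotation, $\Sigma$ is the graph of a function $\gamma:\mathbb R^{n-1}\to\mathbb R$ with bounded and $\frac12$-Hölder continuous gradient. We will construct $v\in H^2(U)$ with

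$$v\ge z\text{ on }\Sigma\cap U,\qquad v=0\text{ on }Z\cap U,\qquad\nabla v=0\text{ q.e. on }Z\cap U.\tag{7.6}$$

For $0\le\chi\in C_c^\infty(U)$, the function $\chi(z-v)$ is then a barrier vanishing on $Z$, with gradient $\chi\nabla z$ q.e. on $Z$. Countably many such sets $\{\chi>0\}$ cover $Z\cap\Omega$ up to a polar set, which proves (a).

We use the covering of Section 7.1 for $S=Z\cap\bar U$, with $p_i,e_i$ formed from $z$. We keep only the balls that meet $U$, so that $r_i\le C$. Let $t_i$ be the projection of $p_i$ onto the tangent space of $\Sigma$ at $\xi_i$, and put

$$T_i(x)=t_i\cdot(x-\xi_i),\qquad E_i=e_i+r_i^{1/2}|p_i|.$$

In $\hat B_i$, the normal of $\Sigma$ varies by at most $Cr_i^{1/2}$, and $\Sigma$ stays within distance $Cr_i^{3/2}$ of its tangent plane at $\xi_i$. Hence (7.3) gives

$$|z-T_i|\le C_1r_iE_i\ \text{ on }\Sigma\cap\hat B_i,\qquad|t_i-t_j|\le CE_i\ \text{ for }j\sim i.\tag{7.7}$$

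Let $I$ be the set of indices $i$ for which some $y_i\in\Sigma\cap B(x_i,15r_i)$ satisfies $\rho(y_i)\ge r_i/4$. It contains every $i$ with $B_i\cap\Sigma\ne\emptyset$.

*Step 1: $|t_i|\le CE_i$ for $i\notin I$.* This is trivial if $t_i=0$ or if $r_i$ exceeds a fixed positive number. For small $r_i$, there is $y\in\Sigma$ within distance $r_i/4$ of $\xi_i+r_it_i/|t_i|$. Since $i\notin I$, there is $y'\in S$ with $|y'-y|<r_i/4$. Then $T_i(y')\ge r_i|t_i|/2$ and $z(y')=0$, so the claim follows from (7.7).

*Step 2: $\sum_{i\in I}r_i^{n-1}|p_i|^2\le C$.* The set $\Delta_i=\Sigma\cap B(y_i,r_i/8)$ has surface measure comparable to $r_i^{n-1}$, and $r_i/8\le\rho\le30r_i$ on it. If $y\in\Delta_i$, then $r_i$ is comparable to $\rho(y)$ and $B_i\subset B(y,C\rho(y))$. Comparing volumes, we see that the $\Delta_i$ have bounded overlap.

By the scaled trace inequality and (7.3), the mean of $|\nabla z-p_i|$ over $\Delta_i$ is at most $Ce_i$. Therefore

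$$r_i^{n-1}|p_i|^2\le C\int_{\Delta_i}|\nabla z|^2\,d\mathcal H^{n-1}+Cr_i^{n-1}e_i^2.$$

The claim follows from $\nabla z\in L^2(\Sigma)$ and (7.4).

*Step 3: Construction of $v$.* Let $P_i=T_i+C_1r_iE_i$ for $i\in I$ and $P_i=0$ otherwise, and set $v_\varepsilon=\sum\phi_iP_i$. By (7.7), $v_\varepsilon\ge z$ on $\Sigma\cap U$. Since $\nabla z\in L^6$ and $D^2z\in L^2$, we have $r_i(|p_i|+e_i)\le Cr_i^{1/2}$. Thus

$$|v_\varepsilon|\le C\rho^{1/2}.\tag{7.8}$$

By Step 1, $|P_i-T_i|\le Cr_iE_i$ on $\hat B_i$ for every $i$. For $j\sim i$ we have

$$T_i(x)-T_j(x)=(t_i-t_j)\cdot(x-\xi_j)+T_i(\xi_j).$$

As $z(\xi_j)=0$, (7.7) yields $|P_i-P_j|\le Cr_i(E_i+E_j)$ on $B_i$. The $P_j$ are affine, and $v_\varepsilon-P_i=\sum_j\phi_j(P_j-P_i)$ in $U$. Hence, for $x\in B_i\cap U$ and $k=1,2$,

$$|D^k(v_\varepsilon-P_i)(x)|\le Cr_i^{1-k}\max_{j:\,x\in B_j}E_j.\tag{7.9}$$

The support of $v_\varepsilon$ is covered by the $B_i$ with $i\in I$. For $j\sim i$ we have $E_j\le C(e_j+e_i+r_i^{1/2}|p_i|)$. Consequently,

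$$\int_U|D^2v_\varepsilon|^2\le C\sum_jr_j^{n-2}e_j^2+C\sum_{i\in I}r_i^{n-1}|p_i|^2\le C.$$

This is where the exponent $1/2$ is needed.

Let $v$ be a weak limit in $H^2(U)$ along a sequence $\varepsilon\to0$. The first two properties in (7.6) follow from uniform convergence and (7.8). By Lemma 7.1, applied to $z$ and $x_n-\gamma(x_1,\dots,x_{n-1})$, the vector $\nabla z(x)$ is normal to $\Sigma$ at q.e. $x\in S$. At q.e. $x\in S\cap U$, (7.5) therefore gives $t_i\to0$ and $E_i\to0$ for the balls containing $x$. By (7.9), $\nabla v_\varepsilon(x)\to0$. Now (C2), applied after a cutoff, gives the third property. □

*Proof of* (b). We disregard a similarity that maps the construction into $\Omega$. Let $q=2^{-1/(2\theta)}<1/2$, and let $F\subset[0,1]$ be the symmetric Cantor set of ratio $q$. Its $k$th generation consists of $2^k$ intervals, each with a central gap of length $l_k=(1-2q)q^k$. Notice that $l_k^{2\theta}=c\,2^{-k}$ and $\dim F=2\theta$.

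Take $\phi\in C_c^\infty(0,1)$ with $\phi(1/3)=1$ and $\phi(2/3)=-1$. Define $\gamma(t)=l^{1+\theta}\phi((t-a)/l)$ on each gap $(a,a+l)$, and $\gamma=0$ elsewhere. Then $\gamma\in C^{1,\theta}(\mathbb R)$. Let

$$K=\{x\in[0,1]^{n-1}\times\mathbb R:x_n=\gamma(x_1)\},\qquad Z_0=F\times[0,1]^{n-2}\times\{0\},$$

and let $z=x_n$ near $K$. Let $\sigma$ be the product of the natural probability measure on $F$ and Lebesgue measure on $[0,1]^{n-2}$. It has support $Z_0$ and satisfies $\sigma(B(x,r))\le Cr^{n-2+2\theta}$. By (C1), it vanishes on polar sets. In particular, every $w\in W(z)$ vanishes on $Z_0$.

Fix such a $w$, a short gap $(a,a+l)$, and $\tau\in[0,1]^{n-2}$. Let $B$ be the ball whose diameter joins $(a,\tau,0)$ and $(a+l,\tau,0)$, and put

$$p=\langle\nabla w\rangle_B,\qquad e^2=l^{2-n}\int_B|D^2w|^2.$$

Since $w$ vanishes at both ends of this diameter, (7.1) gives $|p_1|\le Ce$. Since $w\le0$ at $(a+l/3,\tau,l^{1+\theta})$ and at $(a+2l/3,\tau,-l^{1+\theta})$, it then gives $l^\theta|p_n|\le Ce$. Squaring and integrating in $\tau$, we find

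$$l^{2\theta}\int|p_n|^2\,d\tau\le C\int_{\{a<x_1<a+l\}}|D^2w|^2.$$

For $x=(x_1,\tau,0)\in Z_0$, let $p^k(x)$ be the vector $p$ belonging to $\tau$ and to the gap of the $k$th generation interval containing $x_1$. The strips over different gaps are disjoint, and $l_k^{2\theta}=c\,2^{-k}$. Summation therefore gives

$$\sum_{k\ge k_0}\int|p^k_n|^2\,d\sigma\le C\|D^2w\|_2^2.$$

Since $p^k\to\nabla w$ q.e., we conclude that $\nabla w\cdot\nabla z=\partial_nw=0$ holds $\sigma$-a.e. For a sequence of barriers, this holds simultaneously on a set of full $\sigma$-measure, which is not polar. □

*Proof of* (c). Let $K'$ be the set of $x\in K$ for which every unit vector is a limit of directions $(x_k-x)/|x_k-x|$ with $K\ni x_k\to x$. The set $K\setminus K'$ is a countable union of closed sets

$$\{x\in K:K\cap(x+\Lambda)=\emptyset\},$$

where $\Lambda$ is an open truncated circular cone with vertex $0$. Each of these sets is locally contained in a Lipschitz graph. Hence $K'\cap\Omega$ is a Borel set of dimension greater than $n-1$.

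It contains a compact set of positive and finite $\mathcal H^d$ measure for some $d>n-1$. By the Marstrand–Mattila slicing theorem, some hyperplane $\Pi=\{e\cdot x=c\}$ meets this set in dimension $d-1>n-2$; see [18, Chapters 8 and 10]. Thus $K'\cap\Omega\cap\Pi$ is not polar.

Let $z=e\cdot x-c$ near $\bar\Omega$. Every $w\in W(z)$ vanishes and is differentiable at q.e. point of $K'\cap\Pi$. Since $w\le0$ on $K$, the definition of $K'$ forces $\nabla w=0$ at these points. □

*Proof of* (d). If $K$ has interior points, (c) applies. Otherwise, $K$ has a finite stratification by smooth manifolds of dimension at most $n-1$, in which the frontier of each stratum consists of strata of lower dimension [2, Section 9.1]. The strata of dimension at most $n-2$ are polar, by (C1). Near every other point, $K$ is a smooth hypersurface, so (a) applies. □
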